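\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\fc}{\operatorname{fc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hs}{h^{\mathrm{sp}}}
\newcommand{\hf}{h^{\mathrm{fc}}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DE}{\mathrm{DE}}

\title{Critical Exponents of Data Bias and Variance\\ in e-Flat Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

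\begin{document}
\maketitle

\begin{abstract}
\noindent
The Kullback--Leibler generalization error of an e-flat model is the sum of a model error, a data bias and a variance. We determine how small the last two terms can be made, uniformly in the data distribution, for every exponential family on a finite set. The answer is governed by one exponent $\gamma\in(1/2,1]$, which has a polyhedral formula. With $D$ samples, the minimax sum of data bias and variance has order $D^{-\gamma}$, and the minimax data bias alone has order $D^{-2\gamma}$. We also find the order of the least data bias under a variance budget. It has three regimes: a power law, a range in which less bias costs doubly and then singly exponential variance, and saturation. A hierarchical log-linear model has the textbook value $\gamma=1$ if and only if it is decomposable. The fully visible Boltzmann machine has $\gamma=2/3$ on three spins, and its exponent approaches $1/2$ exponentially fast in the number of spins.
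\end{abstract}

\noindent\textbf{Keywords:} Generalization error; data bias; bias--variance tradeoff; information geometry; misspecification; Boltzmann machines; decomposable models.

\section{Introduction}

A regular parametric model is expected to approach its best fit at the rate $1/D$ in the number $D$ of samples, with almost all of the error due to variance. In unsupervised learning this expectation can be phrased through the decomposition of Kim \cite{Kim}. If the trained models $Q^m$ lie in an e-flat manifold $\M$, then
\begin{equation}\label{eq:decomp}
\big\langle\KL(P\|Q^m)\big\rangle_m
=\underbrace{\KL(P\|Q^0)}_{\text{Model error}}
+\underbrace{\KL(Q^0\|\bar Q)}_{\text{Data bias}}
+\underbrace{\big\langle\KL(\bar Q\|Q^m)\big\rangle_m}_{\text{Variance}},
\end{equation}
where $Q^0$ is the m-projection of the data distribution $P$ and $\bar Q$ is the e-mixture of the trained models. The splitting around $\bar Q$ goes back to Heskes \cite{Heskes}. The sum of the last two terms is the \emph{data error}.

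Kim evaluates (\ref{eq:decomp}) for one Gaussian learner and one data distribution, attributes the data bias to the choice of algorithm, and proposes fully visible Boltzmann machines as the next test case. Since the algorithm can be chosen and $P$ cannot, two questions arise.
\begin{enumerate}
\item[(Q1)] How small can the data error be made, simultaneously for all $P$?
\item[(Q2)] How much of the data bias can an algorithm remove, and at what cost in variance?
\end{enumerate}

We answer both for every e-flat model on a finite set. For fixed $P$, the data error of maximum likelihood has a $1/D$ expansion with a $P$-dependent coefficient \cite{Sheena}. Estimators confined to a misspecified model are known to lose against unconstrained ones \cite{GK,MDV,MG}, and general bounds in terms of projected entropies are given in \cite{WF}. The closest result on (Q1) is due to Hazan, Koren and Levy \cite{HKL}, who found the exponents $2/3$ and $1/2$ for logistic regression in one and in several dimensions. Their hard instances vary with the sample size or with the radius of the parameter ball, and their bounds hold up to sample sizes exponential in that radius. Here the state space and the model are fixed, and the slow rate persists as $D\to\infty$. Concerning (Q2), unavoidable bias--variance tradeoffs have been established in nonparametric and high-dimensional problems, chiefly for squared loss \cite{Low,DSH}. Exchanging bias for variance by polynomial approximation is a standard device in entropy estimation \cite{Paninski,JVHW,WY}. We know of no earlier determination of either rate for general log-linear models. Our contributions are the following.

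\paragraph{(i) An exponent for every e-flat model.}
We attach to $\M$ a number $\kappa\ge1$, computable by finitely many linear programs, and set
\begin{equation}\label{eq:gamma}
\gamma=\frac{\kappa}{2\kappa-1}.
\end{equation}
The minimax data error has order $D^{-\gamma}$, without logarithmic factors (Theorem~\ref{thm:DE}).

\paragraph{(ii) The bias--variance frontier.}
Theorem~\ref{thm:frontier} gives the order of the least worst-case data bias under a variance budget. With no budget it is $D^{-2\gamma}$, the square of the minimax data error. A learner that is rate-optimal for the data error, however, has worst-case data bias of the same order as its variance.

\paragraph{(iii) Loops change the exponent.}
A hierarchical model has $\gamma=1$ if it is decomposable and $\gamma\le2/3$ otherwise (Theorem~\ref{thm:models}). For the Boltzmann machine on three spins, the minimax data error and data bias have orders $D^{-2/3}$ and $D^{-4/3}$.

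\medskip
Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:exponent}, \ref{sec:frontier} and \ref{sec:models} prove (i), (ii) and (iii). Section~\ref{sec:it} draws a consequence for coding, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The state space $\V$ has $k<\infty$ elements. For vectors in $\R^\V$, products and functions act coordinatewise, $\langle f,g\rangle=\sum_vf_vg_v$, and $\mathbf e_v$ is a coordinate vector. For a nonnegative vector $w$ we write $|w|=\sum_vw_v$. Fix a positive vector $\mu$ and a subspace $\F\subset\R^\V$ that contains the constants and has dimension at least $2$. The model is
\[
\M=\{\mu e^\theta/|\mu e^\theta|:\theta\in\F\}.
\]
The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\M$ unless stated otherwise.

\subsection{Learners and minimax errors}

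A learner maps $D$ independent samples from $P$ to a parameter $\theta^m\in\F$, and thereby to $Q^m\in\M$. It may be randomized, provided $\theta^m$ is integrable. The e-mixture $\bar Q$ has parameter $\E\theta^m$. We write $\Bias(P)$ and $\Var(P)$ for the last two terms of (\ref{eq:decomp}). The identities behind (\ref{eq:decomp}) are \cite{Heskes,Kim}
\begin{equation}\label{eq:var}
\E\log Q^m=\log\bar Q-\Var(P),\qquad
\E\KL(R\|Q^m)=\KL(R\|\bar Q)+\Var(P),
\end{equation}
for any distribution $R$. Thus the data error is $\DE(P)=\E\KL(Q^0\|Q^m)$. With $P$ ranging over all strictly positive distributions on $\V$, and infima taken over learners, define
\[
\mathcal E_D=\inf\sup_P\DE(P),\qquad
\mathcal B_D(\nu)=\inf\Big\{\sup_P\Bias(P):\sup_P\Var(P)\le\nu\Big\}.
\]

\subsection{The m-projection of a positive vector}

For positive vectors put $K(q\|q')=\sum_u[q_u\log(q_u/q'_u)-q_u+q'_u]$. This equals $\KL$ on distributions and is convex in $\log q'$. If $|q|=1$, normalizing $q'$ does not increase it. We use the elementary termwise bounds
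\begin{gather}
K(q\|q')\ge\sum_u\big(\sqrt{q_u}-\sqrt{q'_u}\big)^2,
\qquad\text{so that}\quad q'_u\le2q_u+2K(q\|q'),\label{eq:hell}\\
|\log(q'_u/q_u)|\lesssim\sqrt\eta+\eta,\qquad\text{where }\eta=K(q\|q')/q_u.\label{eq:log}
\end{gather}

For positive $w$, let $\theta(w)$ minimize $|\mu e^\theta|-\langle w,\theta\rangle$ over $\F$, and put $q(w)=\mu e^{\theta(w)}$. This vector is characterized by $q(w)-w\perp\F$. The map $q$ is homogeneous of degree one, and $q(P)=Q^0$. If the rows of a matrix $F$ form a basis of $\F$, the Jacobian $H_{uv}=\partial\theta_u/\partial w_v$ satisfies
\begin{equation}\label{eq:H}
H=F^\top\big(F\operatorname{diag}(q)F^\top\big)^{-1}F,\qquad
H_{vv}=\max_{0\ne g\in\F}\frac{g_v^2}{\langle q,g^2\rangle}.
\end{equation}

\begin{lemma}\label{lem:lip}
For all positive $w,w'$, we have $\|q(w)-q(w')\|_1\lesssim\|w-w'\|_1$ and $|H_{uv}|\lesssim H_{vv}$.
\end{lemma}

\begin{proof}
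A theorem of Stewart and Todd \cite{Stewart,Todd} states that the orthogonal projections onto a fixed subspace of $\R^\V$, for the inner products $\langle q,fg\rangle$, have Euclidean norms bounded uniformly over positive $q$. The Jacobian $\operatorname{diag}(q)H$ of $q(w)$ is the transpose of such a projection onto $\F$. This proves the first claim. The column $f=H\mathbf e_v$ satisfies $\langle q,fg\rangle=g_v$ for $g\in\F$. Hence $f/H_{vv}$ is the constant function $1$ minus its projection onto $\{g\in\F:g_v=0\}$, and is bounded.
\end{proof}

\section{The exponent and the minimax data error}\label{sec:exponent}

\subsection{Definition and statement}

For $A\subset\V$, let $\spn(A)$ be the set of common zeros of all $g\in\F$ that vanish on $A$. Define $\fc(A)$ in the same way, using only nonnegative $g$. Then $A\subset\spn(A)\subset\fc(A)$. In the marginal polytope, these two sets consist of the states in the affine span of $A$ and in the smallest face containing $A$. The latter are the facial sets of log-linear theory \cite{FR}.

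Call $a\in\F$ an \emph{energy} if $\min a=0$, and set
\[
\hs(a,v)=\min\{h:v\in\spn(\{a\le h\})\},\qquad
\hf(a,v)=\min\{h:v\in\fc(\{a\le h\})\}.
\]
We have $0\le\hf\le\hs\le a_v$. Testing with $g=a$ shows that $\hf=0$ forces $a_v=0$. Define
\begin{equation}\label{eq:kappa}
\boxed{\ \kappa=\max_{a,v:\ a_v>0}\frac{\hs(a,v)}{\hf(a,v)}\ }
\end{equation}
and define $\gamma$ by (\ref{eq:gamma}). Neither depends on $\mu$.

To see that the maximum exists, fix $v$ and an enumeration $u_1,\dots,u_k$ of $\V$. On the polyhedral cone $\{a\in\F:0=a_{u_1}\le\dots\le a_{u_k}\}$ we have $\hf=a_{u_i}$ and $\hs=a_{u_j}$, where $i$ and $j$ are the lengths of the shortest initial segments whose respective closures contain $v$. Both forms are linear and nonnegative, and the second vanishes wherever the first does. Their ratio is therefore maximized at one of the finitely many generators of the cone.

\begin{theorem}[Minimax data error]\label{thm:DE}
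For all large $D$, $\mathcal E_D\asymp D^{-\gamma}$. The rate is attained by maximum likelihood after adding one to every cell count.
\end{theorem}

\subsection{Stability of the m-projection}

The meaning of $\kappa$ is that a state of probability $s$ under the data can have its log-weight tied to states of probability $s^\kappa$ under the model, and no smaller scale is needed.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] For $w\in(0,3]^\V$ and $v\in\V$, there is a set $S$ on which $q_u(w)\gtrsim w_v^\kappa$ such that
\begin{equation}\label{eq:span}
f_v=\sum_{u\in S}\beta_uf_u\qquad\text{for all }f\in\F.
\end{equation}
The coefficients depend only on $(S,v)$, and so are bounded.
\item[(b)] There are a state $v$ and a function $g\in\F$ with $g_v=1$ such that, for every small $s>0$, some positive distribution $P$ has $P_v=s$ and $q(P)(\supp g)\lesssim s^\kappa$.
\end{enumerate}
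\end{lemma}

\begin{proof}
(a) Since $q$ is homogeneous, $\kappa\ge1$ and $|w|\le3k$, we may assume $|w|=1$. Put $a=\max\theta(w)-\theta(w)$, so that $q_u\asymp e^{-a_u}$, and let $h=\hf(a,v)$. As $v\notin\fc(\{a<h\})$, some nonnegative $g\in\F$ has $g_v=1$ and vanishes on $\{a<h\}$. We can choose it from a fixed finite list. Then
\[
w_v\le\langle w,g\rangle=\langle q,g\rangle\lesssim e^{-h}.
\]
On $S=\{a\le\kappa h\}$ we therefore have $q_u\gtrsim w_v^\kappa$. Also $v\in\spn(S)$ by (\ref{eq:kappa}), which is equivalent to (\ref{eq:span}).

(b) Take a maximizing pair $(a,v)$, scaled so that $\hf=1$ and $\hs=\kappa$. Some $g\in\F$ with $g_v=1$ is supported on $\{a\ge\kappa\}$. Let $A=\{a\le1\}$. If $v\in A$, then $a_v=1$ and we put $z=0$. Otherwise, since $v\in\fc(A)$, Farkas' lemma gives $z\perp\F$ with $z\ge0$ off $A$ and $z_v\ge1$. Let $Q\in\M$ be proportional to $\mu t^a$, where $0<t<1$. For a small constant $c$, the vector $P=Q+ctz$ is a positive distribution with $q(P)=Q$. Moreover $Q(\supp g)\lesssim t^\kappa$ and $P_v\asymp t$. By continuity in $t$, $P_v$ takes every small positive value.
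\end{proof}

\begin{lemma}[Moving one coordinate]\label{lem:one}
If $h>0$ and both $w$ and $w'=w+h\mathbf e_v$ lie in $(0,3]^\V$, then for every $u$,
\[
|\theta_u(w')-\theta_u(w)|\lesssim\log\Big(1+\frac h{\max(w_u,w_v)^\kappa}\Big).
\]
\end{lemma}

\begin{proof}
We first prove the bound with $\rho=w_u^\kappa$ as the denominator. At each point $w^t=w+t\mathbf e_v$, $0\le t\le h$, Lemma~\ref{lem:structure}(a) for the state $u$ gives a set $S_t$ on which $q(w^t)\gtrsim\rho$. Apply (\ref{eq:span}) to $\dot\theta=\dot q/q$. By Lemma~\ref{lem:lip}, $|\dot\theta_u|\lesssim1/\rho$, which settles the case $h\le\rho$.

Let $h>\rho$. For $i\in S_t$, Lemma~\ref{lem:lip} gives
\[
q_i(w^t)\le q_i(w)+Ch\le q_i(w^t)(1+C'h/\rho).
\]
By (\ref{eq:span}), $\theta_u(w^t)$ is then within $O(\log(1+h/\rho))$ of
\[
\sum_{i\in S_t}\beta_i\log\frac{q_i(w)+Ch}{\mu_i}.
\]
This number depends on $t$ only through $S_t$. The range of $t\mapsto\theta_u(w^t)$ is thus an interval covered by at most $2^k$ intervals of length $O(\log(1+h/\rho))$, as required.

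Finally, integrating $|H_{uv}|\lesssim H_{vv}$ bounds the change of $\theta_u$ by a constant times that of $\theta_v$. The case $u=v$ therefore gives the bound with denominator $w_v^\kappa$ for every $u$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Let $\Psi(h,s)=h\log(1+h/s^\kappa)$. For $p,w\in(0,3]^\V$,
\begin{equation}\label{eq:stab}
K\big(q(p)\,\|\,q(w)\big)\lesssim\sum_v\Psi(|p_v-w_v|,w_v),
\qquad\text{and}\qquad\Psi(h,s)\lesssim(h^2/s)^\gamma.
\end{equation}
\end{proposition}

\begin{proof}
Put $\Delta=p-w$ and $w^t=w+t\Delta$. Since $\dot q-\Delta\perp\F$,
\[
K\big(q(p)\,\|\,q(w)\big)=\int_0^1\langle\Delta,\theta(w^t)-\theta(w)\rangle\,dt.
\]
Pass from $w$ to $w^t$ one coordinate at a time, and write $\underline w_v=\min(w_v,w^t_v)$. By Lemma~\ref{lem:one}, the integrand is at most a constant times
\[
\sum_{u,v}|\Delta_u|\log\Big(1+\frac{|\Delta_v|}{\max(\underline w_u,\underline w_v)^\kappa}\Big)
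\lesssim\sum_v\Psi(|\Delta_v|,\underline w_v).
\]
Here each term on the left is bounded by the term on the right for whichever of $u,v$ has the larger increment.

If $p_v\ge w_v/2$, then $\underline w_v\asymp w_v$. Otherwise we use $\underline w_v\ge(1-t)w_v$, which bounds the integral of the $v$th term by $\Psi(|\Delta_v|,w_v)+\kappa|\Delta_v|$. In this case $|\Delta_v|/w_v^\kappa\gtrsim1$, so the first summand absorbs the second. The bound on $\Psi$ follows from $\log(1+y)\lesssim y^{2\gamma-1}$ and $\kappa(2\gamma-1)=\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:DE}}

Let $D_v$ be the cell counts, $w_v=(D_v+1)/(D+k)$, and $Q^m=q(w)$. Since $\E(D_v+1)^{-1}\le((D+1)P_v)^{-1}$,
\[
\E\sum_v\frac{(P_v-w_v)^2}{w_v}=\sum_vP_v^2\,\E\frac1{w_v}-1\le\frac{k-1}{D+1}.
\]
Proposition~\ref{prop:stab} and Jensen's inequality give $\DE(P)\lesssim(D+1)^{-\gamma}$.

The lower bound is a two-point argument, as in \cite{DL,HKL}. Take $P$ from Lemma~\ref{lem:structure}(b), with $q(P)(\supp g)\le Cs^\kappa$. Put $P'=(P+h\mathbf e_v)/(1+h)$, where $h=C's^\kappa$. Then
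\[
\langle q(P'),g\rangle=\frac{\langle q(P),g\rangle+h}{1+h},
\]
so $q(P')(\supp g)\ge4Cs^\kappa$ when $C'$ is large and $s$ is small. By (\ref{eq:hell}) and the triangle inequality, every $Q\in\M$ satisfies
\[
\KL(q(P)\|Q)+\KL(q(P')\|Q)\gtrsim s^\kappa.
\]
On the other hand, $\KL(P'\|P)\le\chi^2(P'\|P)\le h^2/s$. Choose $s$ so that $Dh^2/s=1/2$. By Pinsker's inequality, the two sample laws share mass at least $1/2$. Hence
\begin{equation}\label{eq:twopoint}
\DE(P)+\DE(P')\gtrsim s^\kappa\asymp D^{-\gamma}.
\end{equation}
This proves the theorem.\qed

\begin{remark}[Margin exponents]
Formula (\ref{eq:gamma}) has the form of the rates under Tsybakov's margin condition \cite{Tsybakov}. There $\kappa$ is an assumption on the data. Here it is a property of the model, and the data are unrestricted.
\end{remark}

\section{Three-regime structure of the bias--variance frontier}\label{sec:frontier}

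\subsection{Statement}

\begin{theorem}[Bias--variance frontier]\label{thm:frontier}
There are constants $c_0>0$ and $C_0\ge e$ such that the following hold for all large $D$, uniformly in $\nu$.
\begin{enumerate}
\item[(R1)] \textbf{Small budgets.} If $\kappa>1$ and $0\le\nu\le C_0D^{-\gamma}$, then
\[
\mathcal B_D(\nu)\asymp(1+D\nu)^{-\kappa/(\kappa-1)}.
\]
If $\kappa=1$ and $0\le\nu\le c_0/D$, then $\mathcal B_D(\nu)\asymp1$.
\item[(R2)] \textbf{Logarithmic returns.} If $C_0D^{-\gamma}\le\nu\le e^D$, then
\[
\mathcal B_D(\nu)\asymp(D\ell)^{-\gamma},\qquad
\ell=\log\big(2+\nu+\log(D^\gamma\nu)\big).
\]
\item[(R3)] \textbf{Saturation.} If $e^D\le\nu\le\infty$, then $\mathcal B_D(\nu)\asymp D^{-2\gamma}$.
\end{enumerate}
\end{theorem}

In particular, $\mathcal B_D(\infty)\asymp\mathcal E_D^2$ for every model. If a learner has worst-case data error $O(D^{-\gamma})$, its worst-case bias and its worst-case variance both have exactly that order. As long as $\nu\le1$, dividing the bias by a large factor $r$ requires multiplying the variance by $\exp\exp(\Theta(r^{1/\gamma}))$.

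\subsection{A learner of prescribed resolution}

We first smooth the m-projection at a resolution $\delta\in(0,1]$. Set
\[
\tau=\delta^{2\gamma},\qquad s_*=\tau^{1/\kappa},\qquad
\epsilon=\tau(\tau/s_*)^{1/3},\qquad
\sigma(p)=\tau\min\Big\{1,\Big(\frac{p+\epsilon}{s_*}\Big)^{1/4}\Big\}.
\]
Then $\tau=\delta\sqrt{s_*}$ and $\sigma(0)=\epsilon\ge\delta^2$. By concavity, $0\le\sigma'\le1/4$. For $x\in\R^\V$, and $U$ uniform on $[1,2]^\V$, define
\[
p_v(x)=\sin^2(x_v/2),\qquad W_v=p_v+\sigma(p_v)U_v,\qquad
\vartheta(x)=\E_U\,\theta(W).
\]
Given $P$, let $x^P\in(0,\pi)^\V$ solve $p(x^P)=P$, and put
\[
T(x)=1+\|x-x^P\|/\delta,\qquad\|f\|_P^2=\sum_u(Q^0_u+\tau)f_u^2.
\]

\begin{lemma}\label{lem:smooth}
The map $\vartheta$ is $O(1/\delta)$-Lipschitz, and
\begin{equation}\label{eq:smooth}
K\big(Q^0\,\|\,\mu e^{\vartheta(x)}\big)\lesssim\tau T(x)^4,\qquad
\|\vartheta(x)-\vartheta(x^P)\|_P\lesssim\sqrt\tau\,T(x)^3.
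\end{equation}
\end{lemma}

\begin{proof}
Fix $v$, and write $\zeta=(p_v+\epsilon)/s_*$ and $\sigma=\sigma(p_v)$. With the other coordinates frozen, we average $\theta$ over $[p_v+\sigma,p_v+2\sigma]$. By Lemma~\ref{lem:one}, its oscillation there is $O(\log(1+\zeta^{-\kappa}))$. The endpoints are Lipschitz in $p_v$, so the $p_v$-derivative of the average is at most a constant times this oscillation divided by $\sigma$. Since $|dp_v/dx_v|\le\sqrt{s_*\zeta}$,
\[
\|\partial_v\vartheta\|_\infty\lesssim\frac1\delta\,
\frac{\sqrt\zeta\,\log(1+\zeta^{-\kappa})}{\min(1,\zeta^{1/4})}\lesssim\frac1\delta.
\]

Next, $W_v\ge p_v+\epsilon\ge p_v+\delta^2$, so $|P_v-p_v|\lesssim\delta T^2\sqrt{W_v}$. This gives
\[
\Psi(|P_v-p_v|,W_v)\lesssim\tau T^4,\qquad
\Psi(\sigma,W_v)\le\tau\min(1,\zeta^{1/4})\log(1+\zeta^{-\kappa})\lesssim\tau.
\]
We have $|P_v-W_v|\le|P_v-p_v|+2\sigma$ and $\Psi(2h,s)\le4\Psi(h,s)$. Convexity and Proposition~\ref{prop:stab} now prove the first bound in (\ref{eq:smooth}).

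If $Q^0_u\ge\tau T^4$, that bound and (\ref{eq:log}) put both $\vartheta_u(x)$ and $\vartheta_u(x^P)$ within $O(\sqrt{\tau T^4/Q^0_u})$ of $\theta_u(P)$. For any other $u$, their difference is $O(T)$ and its weight is at most $2\tau T^4$. Summing proves the second bound.
\end{proof}

We now turn the sample into an observation of $x^P$ in additive noise. Form $k$ disjoint blocks of $n=\lfloor D/k\rfloor$ samples, one for each state. If $v$ occurs $j$ times in its block, draw $X_v\in[0,\pi]$ so that $\sin^2(X_v/2)$ has law $\mathrm{Beta}(j+\frac12,n-j+\frac12)$. The next lemma is the classical identification of Bernstein--Durrmeyer operators with de la Vall\'ee Poussin means \cite{BX}.

\begin{lemma}\label{lem:channel}
The vector $p(X)$ has the law of $p(x^P+Z)$, where the $Z_v$ are independent with density proportional to $\cos^{2n}(z/2)$ on $[-\pi,\pi]$.
\end{lemma}

\begin{proof}
The ratio $\binom nj/\mathrm B(j+\frac12,n-j+\frac12)$ is proportional to $\binom{2n}{2j}$. With $r=\sin^2(y/2)$, the density of $X_v$ at $y$ is therefore proportional to
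\[
2\sum_j\binom{2n}{2j}(P_vr)^j\big((1-P_v)(1-r)\big)^{n-j}
=\cos^{2n}\frac{y-x_v^P}2+\cos^{2n}\frac{y+x_v^P}2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:learner}
For every $L\in[1/n,n/4]$, some learner satisfies, for all $P$,
\begin{equation}\label{eq:learner}
\Bias(P)\lesssim(DL)^{-\gamma},\qquad
\Var(P)\lesssim\min\big\{e^{CL},\ D^{-\gamma}L^{1-\gamma}\exp(Ce^{CL})\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta=(nL)^{-1/2}\in[2/n,1]$. For integers $|j|\le n$ we have $\E e^{ijZ_v}=e^{-\omega(j)}$, where
\[
\omega(t)=\log\Gamma(n+1+t)+\log\Gamma(n+1-t)-2\log\Gamma(n+1).
\]
Fix an even Schwartz probability density $J$ whose Fourier transform $\hat J$ is supported in $[-1,1]$. Let $J^\sharp$ be the even function with Fourier transform $\hat J(t)e^{\omega(t/\delta)}$. Its integral is one. We have $\omega(0)=\omega'(0)=0$, and $|\omega^{(r)}|\lesssim n^{1-r}$ on $[-n/2,n/2]$ for $2\le r\le5$. Thus $t\mapsto\omega(t/\delta)$ and its first five derivatives are $O(L)$ on $[-1,1]$. Integration by parts gives
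\begin{equation}\label{eq:kernel}
|J^\sharp(y)|+|(J^\sharp)'(y)|\lesssim e^{CL}(1+|y|)^{-5}.
\end{equation}
The learner is
\[
\theta^m=\vartheta^\sharp(X),\qquad
\vartheta^\sharp(x)=\int\vartheta(x+\delta y)\prod_vJ^\sharp(y_v)\,dy.
\]
As $\vartheta^\sharp$ is even and $2\pi$-periodic in each coordinate, Lemma~\ref{lem:channel} lets us replace $X$ by $x^P+Z$.

\emph{Bias.} Comparing Fourier multipliers on the torus gives
\[
\E\theta^m=\int\vartheta(x^P+\delta y)\prod_vJ(y_v)\,dy.
\]
This is an average against a probability density. Convexity and (\ref{eq:smooth}) yield $\Bias(P)\lesssim\tau\asymp(DL)^{-\gamma}$.

\emph{Variance.} Put $\xi=\vartheta^\sharp(x^P+Z)-\vartheta^\sharp(x^P)$ and $t=\|Z\|/\delta$. Subtract $\vartheta(x^P)$ inside the convolution and differentiate the kernel. By (\ref{eq:smooth}) and (\ref{eq:kernel}), $\|\partial_v\vartheta^\sharp(x)\|_P\lesssim e^{CL}\sqrt\tau\,T(x)^3/\delta$. Together with the Lipschitz bound, this gives
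\[
\|\xi\|_P\lesssim e^{CL}\sqrt\tau\,t(1+t)^3,\qquad
\|\xi\|_\infty\lesssim e^{CL}t,\qquad
\|\vartheta^\sharp(x^P)-\vartheta(x^P)\|_\infty\lesssim e^{CL}.
\]
Let $R\in\M$ have parameter $\vartheta^\sharp(x^P)$. The third bound, (\ref{eq:smooth}) and (\ref{eq:hell}) imply $R_u\le\exp(Ce^{CL})(Q^0_u+\tau)$. By (\ref{eq:var}),
\[
\Var(P)\le\E\big[\log\langle R,e^\xi\rangle-\langle R,\xi\rangle\big]
\le\E\min\big\{2\|\xi\|_\infty,\ e^{\|\xi\|_\infty}\langle R,\xi^2\rangle\big\}.
\]
Each $Z_v$ has density $O(\sqrt n\,e^{-nz^2/4})$, so $t/\sqrt L$ has uniformly Gaussian tails. The two entries of the minimum therefore have expectations $O(e^{CL})$ and $O(\tau L\exp(Ce^{CL}))$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:frontier}]
Choose $C_0$ so that $L=1$ meets the budget $C_0D^{-\gamma}$. For (R2) and (R3), take $L=\max\{1,\min(c\ell,n/4)\}$ with $c$ small. If $c\ell>1$, one of $\nu$ and $\log(D^\gamma\nu)$ is at least $e^\ell/3$, and the corresponding variance bound in (\ref{eq:learner}) is at most $\nu$. The bias is $O((D\min(D,\ell))^{-\gamma})$.

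For (R1) with $\kappa>1$, take $L=c(D^\gamma\nu)^{1/(1-\gamma)}\le1$. If $L\ge1/n$, the budget is met and the bias is $O((D\nu)^{-\gamma/(1-\gamma)})$, where $\gamma/(1-\gamma)=\kappa/(\kappa-1)$. Otherwise $D\nu\lesssim1$. In that case, and when $\kappa=1$, use a constant learner, which has zero variance and bounded bias.
\end{proof}

\subsection{A line of hard distributions}

Consider any learner with $\Bias\le B$ and $\Var\le\nu$ for all $P$. For a small $s_0$, take the state $v$ and the distribution with $P_v=s_0$ from Lemma~\ref{lem:structure}(b). Choose $o\ne v$ with $P_o\ge1/(2k)$. For $s\in[0,1]$, replace the coordinate $P_v$ by $s$ to obtain $w^{(s)}$, and put $P^{(s)}=w^{(s)}/|w^{(s)}|$. Write $\E_s$ for expectation when sampling from $P^{(s)}$. For $s>0$ define
\[
Y=\theta^m_v-\theta^m_o,\qquad\bar y(s)=\E_sY,\qquad
y(s)=\theta_v(w^{(s)})-\theta_o(w^{(s)}),\qquad\eta_s=B/s^\kappa,
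\]
and let $s_1=s_0+s_0^\kappa$.

\begin{lemma}\label{lem:line}
We have $y(s_1)-y(s_0)\gtrsim1$, and for $0<s\le1$,
\begin{align}
|y(s)-y(s_0)|&\lesssim\log\big(1+|s-s_0|/\min(s,s_0)^\kappa\big),\label{eq:l1}\\
|\bar y(s)-y(s)|&\lesssim\sqrt{\eta_s}+\eta_s,\label{eq:l2}\\
\E_s|Y-\bar y(s)|&\lesssim1+\eta_s+\nu+\log(1+\nu/s^\kappa),\label{eq:l3}\\
\E_s|Y-\bar y(s)|&\lesssim\sqrt{\nu/s^\kappa}+\nu/s^\kappa\qquad\text{if }\eta_s\le1.\label{eq:l4}
\end{align}
\end{lemma}

\begin{proof}
On $[s_0,s_1]$, Lemma~\ref{lem:lip} gives $q(w^{(s)})(\supp g)\lesssim s_0^\kappa$. By (\ref{eq:H}), $H_{vv}\gtrsim s_0^{-\kappa}$ there, so $\theta_v$ increases by at least a constant. By Lemma~\ref{lem:one}, $\theta_o$ changes by $O(s_0^\kappa)$. This proves the first claim, and Lemma~\ref{lem:one} also gives (\ref{eq:l1}).

Apply Lemma~\ref{lem:structure}(a) to $v$ and $o$ at $P^{(s)}$. For every $f\in\F$, the difference $f_v-f_o$ is a bounded linear combination of values $f_u$ at states with $Q^0_u\gtrsim s^\kappa$. Taking $f=\log(\bar Q/Q^0)$ and using (\ref{eq:log}) proves (\ref{eq:l2}). It also shows that $\bar Q_u\gtrsim s^\kappa e^{-C\eta_s}$ at these states.

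Now take $f=\log(Q^m/\bar Q)$, so that $f_v-f_o=Y-\bar y(s)$. Inequality (\ref{eq:log}) and Jensen's inequality give (\ref{eq:l4}). By (\ref{eq:var}) and (\ref{eq:hell}),
\[
\E_sf_u\ge-\nu,\qquad
\E_s(f_u)_+\le\log(1+\E_sQ^m_u/\bar Q_u)\le\log(3+2\nu/\bar Q_u).
\]
Since $|f_u|=2(f_u)_+-f_u$, this gives (\ref{eq:l3}).
\end{proof}

Consequently there are constants $\eta\in(0,1]$ and $c_1>0$ such that
\begin{equation}\label{eq:jump}
B\le\eta s_0^\kappa\quad\Longrightarrow\quad\bar y(s_1)-\bar y(s_0)\ge c_1.
\end{equation}
It remains to show that $\bar y$ cannot rise this quickly.

\begin{proof}[Proof of the lower bounds in (R2) and (R3)]
Let $L=\min(D,\ell)\ge1$ and $\delta=(DL)^{-1/2}$. For a large constant $\Lambda\ge e$, define $s_0$ by $s_0^{\kappa-1/2}=\delta/\Lambda$, so that $s_0^\kappa=(\delta/\Lambda)^{2\gamma}$. It suffices to rule out $B\le\eta s_0^\kappa$, so suppose this holds. The implied constants below do not depend on $\Lambda$.

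\emph{Step 1: a trigonometric polynomial.} We have $P^{(s)}=(1-t)P^{(0)}+tP^{(1)}$, where $t=s(2-s_0)/(1-s_0+s)$ is a uniformly bi-Lipschitz bijection of $[0,1]$. Write $t=\sin^2(x/2)$, so that $s\asymp x^2$ on $[0,\pi]$. Condition on the number of samples drawn from the second mixture component. This gives
\begin{equation}\label{eq:G}
G(x):=\E_s[Y-y(s_0)]=\sum_{j=0}^D\phi_j\binom Djt^j(1-t)^{D-j},
\end{equation}
where the conditional expectations $\phi_j$ do not depend on $t$. Thus $G$ is an even real trigonometric polynomial of degree at most $D$.

Let $x_0,x_1\in(0,\pi)$ correspond to $s_0,s_1$. In this proof put $T(x)=1+|x-x_0|/\delta$ and $r=\lceil2\kappa\rceil$. Folding $\R$ onto $[0,\pi]$ preserves $G$ and does not increase $T$. Fix $b\in(0,1]$. For $x\in[b\delta,\pi]$,
\[
s_0/s\lesssim(T/b)^2,\qquad
|s-s_0|\lesssim\delta T\sqrt{s_0}+\delta^2T^2\lesssim\Lambda^2T^2s_0^\kappa.
\]
Also $\nu+\log(1+\nu/s_0^\kappa)\lesssim e^\ell\log\Lambda$. On this interval, (\ref{eq:l1})--(\ref{eq:l3}) therefore imply
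\begin{equation}\label{eq:real}
|G(x)|\le C_bT(x)^r\log\Lambda,\qquad
\E_s|Y-y(s_0)|\le C_be^\ell T(x)^r\log\Lambda,
\end{equation}
with $C_b$ depending on $b$ and $\M$.

\emph{Step 2: a derivative bound.} Define
\[
M=\max\Big\{\log\Lambda,\ \sup_{x\in\R}\frac{|G(x)|}{T(x)^r}\Big\},\qquad
\Phi(z)=\frac{G(z)}{(1-i(z-x_0)/\delta)^r}.
\]
The function $\Phi$ is analytic in the upper half-plane, and $|\Phi|\lesssim M$ on $\R$. We claim that $|\Phi|\lesssim M$ for $0\le\operatorname{Im}z\le\delta$. If $L=D$, then $\delta=1/D$, and the claim follows from the maximum principle for the bounded function $e^{iDz}\Phi(z)$.

Otherwise $L=\ell$. Put $h=L\delta\in[\delta,1]$ and use
\[
\Big|\sin^2\frac{x+ih}2\Big|=\frac{\cosh h-\cos x}2,\qquad
\Big|\cos^2\frac{x+ih}2\Big|=\frac{\cosh h+\cos x}2.
\]
Taking absolute values in (\ref{eq:G}) yields
\[
|G(x+ih)|\le(\cosh h)^D\,\E_{s'}|Y-y(s_0)|,
\]
where $s'$ corresponds to the angle $x'\in[0,\pi]$ with $\cos x'=\cos x/\cosh h$. We have $x'\ge h/2\ge\delta/2$. Since $\arccos$ is $\frac12$-H\"older, $x'$ is within $O(h)$ of the folded value of $x$, so $T(x')\lesssim LT(x)$. Moreover $(\cosh h)^D\le e^{L/2}$. By (\ref{eq:real}) with $b=1/2$, we get $|\Phi|\lesssim e^{CL}M$ on the line $\operatorname{Im}z=L\delta$. Hadamard's three-lines theorem proves the claim.

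Reflection in the real axis and Cauchy's estimate now give
\begin{equation}\label{eq:bern}
|G'(x)|\le C_1MT(x)^r/\delta\qquad(x\in\R),
\end{equation}
where $C_1\ge1$ depends only on $\M$.

\emph{Step 3: conclusion.} Take $b=2^{-r-1}/C_1$. For $0\le x\le b\delta$, (\ref{eq:bern}) gives $|G(x)-G(b\delta)|\le MT(x)^r/2$. Combined with (\ref{eq:real}), this shows $M\le C\log\Lambda+M/2$, and hence $M\lesssim\log\Lambda$. Finally $x_1-x_0\lesssim s_0^{\kappa-1/2}=\delta/\Lambda$, so (\ref{eq:bern}) gives
\[
\bar y(s_1)-\bar y(s_0)\lesssim(\log\Lambda)/\Lambda.
\]
For large $\Lambda$ this contradicts (\ref{eq:jump}).
\end{proof}

\begin{proof}[Proof of the lower bounds in (R1)]
Suppose $B\le\eta s_0^\kappa$. For $s_0\le s<s'\le s_1$ we have $\chi^2(P^{(s')}\|P^{(s)})\lesssim(s'-s)^2/s_0$. Divide $[s_0,s_1]$ into $N=\lceil C(Ds_0^{2\kappa-1})^{1/2}\rceil$ equal steps, so that consecutive sample laws share mass at least $1/2$. Integrating the triangle inequality over their common part gives
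\[
|\bar y(s)-\bar y(s')|\le2\E_s|Y-\bar y(s)|+2\E_{s'}|Y-\bar y(s')|.
\]
By (\ref{eq:l4}) and (\ref{eq:jump}), $1\lesssim N(\sqrt{\nu/s_0^\kappa}+\nu/s_0^\kappa)$. Therefore
\begin{equation}\label{eq:small}
\nu\gtrsim s_0^\kappa/N^2\asymp\min\{s_0^\kappa,\ s_0^{1-\kappa}/D\}.
\end{equation}
If $\kappa=1$, take $s_0$ to be a small constant. Then (\ref{eq:small}) fails for $\nu\le c_0/D$, so $B\gtrsim1$.

If $\kappa>1$, take $s_0=c(1+D\nu)^{-1/(\kappa-1)}$ with $c$ small. For large $D$, (\ref{eq:small}) fails whenever $\nu\le c'D^{-\gamma}$, with $c'$ small in terms of $c$. Thus $B>\eta s_0^\kappa$, as required. The remaining budgets have $\nu\asymp D^{-\gamma}$, and are covered by (R2) and the monotonicity of $\mathcal B_D$.
\end{proof}

\section{Analytically tractable models}\label{sec:models}

\subsection{Faces and models with one constraint}

Call $\V'\subset\V$ a \emph{face} if it is the zero set of a nonnegative $g_0\in\F$.

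\begin{lemma}\label{lem:faces}
\begin{enumerate}
\item[(a)] If the restriction of $\F$ to a face has dimension at least $2$, its value of $\kappa$ is at most that of $\F$.
\item[(b)] Suppose $\F=z^\perp$, where $z$ has no zero entry and at least three entries of each sign. Let $z_+$ be the sum of its positive entries, and let $z_*$ be the least value of $|z_u|+|z_{u'}|$ over distinct states of equal sign. Then $\kappa=z_+/z_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any function in the restricted space extends to an element of $\F$ that is as large as we wish off $\V'$, by adding a multiple of $g_0$. So for $A\subset\V'$ and $v\in\V'$, membership of $v$ in $\spn(A)$ or $\fc(A)$ is the same in both models. Extending an energy in this way preserves $\hs$ and $\hf$ on $\V'$.

(b) The entries of $z$ sum to zero, and $z_+/z_*>1$. Suppose $\hs(a,v)>\hf(a,v)$, so that $a_v>\hf$. Every state $u$ of sign opposite to $v$ has $a_u\le\hf$. Otherwise the nonnegative function $\mathbf e_u/|z_u|+\mathbf e_v/|z_v|\in\F$ would exclude $v$ from $\fc(\{a\le\hf\})$. The set $\{a\ge\hs\}$ supports a nonzero element of $\F$, so it contains at least two states, both of the sign of $v$. Now $\langle z,a\rangle=0$ gives $z_*\hs\le z_+\hf$.

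Conversely, let $a$ equal $z_+/z_*$ on a minimizing pair, $0$ on the rest of its sign class, and $1$ on the opposite class. This is an energy. A nonnegative element of $\F$ that vanishes on a whole sign class is zero, whereas some element of $\F$ is supported exactly on the pair. For $v$ in the pair, therefore, $\hf\le1$ and $\hs=z_+/z_*$.
\end{proof}

\subsection{Hierarchical models and Boltzmann machines}

A hierarchical model is specified by $N_V$ variables, each with a finite alphabet of size at least two, and a simplicial complex containing all singletons. The space $\F$ is spanned by the functions that depend only on the variables of one simplex. The model is \emph{decomposable} if the complex is the clique complex of a chordal graph. A fully visible Boltzmann machine is the case of binary variables in which the complex is a graph.

\begin{theorem}[Exponents of hierarchical models]\label{thm:models}
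\begin{enumerate}
\item[(a)] The binary model with all interactions except the one of order $N_V\ge3$ has $\kappa=2^{N_V-2}$. In particular, the fully connected Boltzmann machine on three spins has $\gamma=2/3$.
\item[(b)] A decomposable model has $\gamma=1$, and every other hierarchical model has $\gamma\le2/3$. Thus a Boltzmann machine has $\gamma=1$ exactly when its graph is a forest.
\item[(c)] For an absolute constant $c>0$, the fully connected Boltzmann machine on $N_V\ge3$ spins has $\kappa\ge2^{cN_V}$, and hence $\frac12<\gamma\le\frac12+2^{-cN_V}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:faces}(b) to the parity function, for which $z_+=2^{N_V-1}$ and $z_*=2$.

(b) Take $\mu$ constant. In a decomposable model, $q(w)$ is the product of the clique marginals of $w$ divided by the product of its separator marginals, with multiplicity \cite{Lauritzen}. Differentiating gives $H_{vv}\lesssim1/w_v$. At the distributions of Lemma~\ref{lem:structure}(b), (\ref{eq:H}) gives $H_{vv}\gtrsim s^{-\kappa}$ with $w_v=s$. Letting $s\to0$ shows $\kappa=1$.

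If the model is not decomposable, its complex has a minimal missing simplex with at least three vertices, or its graph has a chordless cycle of length at least four. Restrict the variables involved to two values and fix all the others. This is a face. In the first case we obtain the model of (a). In the second we obtain a binary cycle. Requiring agreement along all but three of its edges is a further face, which carries the three-spin machine. In both cases Lemma~\ref{lem:faces}(a) gives $\kappa\ge2$.

(c) We construct a face with one constraint whose coefficients are exponentially large. The idea that two-way margins can encode such constraints comes from the universality theorem of De Loera and Onn \cite{DLO}; the following construction is direct.

Take a wedge of loops $c_0,\dots,c_n$. Attach discs along $c_0$, along $c_j^2c_{j+1}^{-1}$ for $0\le j<n$, and along $c_n$. The real $2$-cycles form a line, spanned by the cycle with coefficients
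\[
-2^n,\ 2^{n-1},\ 2^{n-2},\ \dots,\ 1,\ 1
\]
on these discs. Triangulate the complex with $O(n)$ simplices and take the barycentric subdivision. Its vertices are coloured by the three dimensions, and three vertices span a triangle exactly when they are pairwise adjacent.

Give each vertex a spin $x_i\in\{0,1\}$. The nonnegative quadratic function
\[
\sum_{\text{colour classes }A}\Big(\sum_{i\in A}x_i-1\Big)^2+\sum_{\text{non-edges }ij}x_ix_j
\]
vanishes exactly at the indicators of triangles, which therefore form a face. On this face, $\F$ is spanned by the indicators of containing a given edge. Orient every triangle by its colours. Then $z\perp\F$ says precisely that $z$ is a $2$-cycle, so the restricted space is $z^\perp$ for the cycle above.

The six small triangles of each original triangle alternate in orientation. Hence each sign class of $z$ has at least three entries of modulus $1$ and three of modulus $2^n$. Lemma~\ref{lem:faces} gives $\kappa\ge2^n$ with $O(n)$ spins. Fixing a spin is a face, so $\kappa$ is nondecreasing in $N_V$. Together with (a), this covers all $N_V\ge3$.
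\end{proof}

\begin{remark}[The mechanism on three spins]
For spins $\sigma_i=\pm1$, let $Q\propto t^{1+(\sigma_1-\sigma_2\sigma_3)/2}$ and $P=Q-ct\,\sigma_1\sigma_2\sigma_3$, so that $q(P)=Q$. The states $(+,-,+)$ and $(+,+,-)$ have probability of order $t$ in the data and $t^2$ in the model. The difference of their indicators is the quadratic $(1+\sigma_1)(\sigma_3-\sigma_2)/4$, whose mean the model must reproduce. A sample determines this mean only to within $\sqrt{t/D}$. At $t=D^{-1/3}$ the uncertainty is as large as the model probabilities themselves, namely $D^{-2/3}$.
\end{remark}

\section{Information-theoretic interpretation}\label{sec:it}

A prequential plug-in code encodes each symbol with a member of $\M$ trained on the preceding symbols. Over $n$ symbols, its expected excess length relative to $Q^0$ is the sum of its data errors at $D=0,\dots,n-1$. For one-parameter families, misspecification is known to raise this redundancy above $\frac12\log n$ \cite{GK}.

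When $\kappa>1$, the minimax redundancy of such codes has order $n^{1-\gamma}$. The upper bound follows by summing the bound for the add-one learner. For the lower bound, the pair in (\ref{eq:twopoint}) built for sample size $n$ is at least as hard to distinguish at every $D<n$, so each of the $n$ steps costs order $n^{-\gamma}$. The three-spin machine thus wastes order $n^{1/3}$ nats in the worst case, under any training rule. The unprojected add-one code, which leaves $\M$, wastes only $O(\log n)$.

\section{Discussion}\label{sec:disc}

On a finite state space, the polyhedral ratio (\ref{eq:kappa}) determines the minimax data error, the minimax data bias, and the exchange rate between bias and variance. These are worst-case statements. The hard distribution depends on $D$, so they are consistent with the classical $1/D$ expansion at each fixed $P$. They show that this expansion cannot hold uniformly in any nondecomposable hierarchical model. Three questions remain.

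\paragraph{The window at $\kappa=1$.}
When $\kappa=1$, the least data bias falls from order $1$ to order $1/D$ as the budget crosses $[c_0/D,C_0/D]$. Theorem~\ref{thm:frontier} does not describe the inside of this window, which would require sharp constants.

\paragraph{Exact exponents of graphs.}
Formula (\ref{eq:kappa}) is a finite computation for each Boltzmann machine. We have no closed form for long cycles or lattices, and we do not know the true growth rate for complete graphs.

\paragraph{Growing models.}
Our constants depend on $\M$, and we have not tried to optimize them. Their dependence on $N_V$ would determine the sample size at which the exponents found here become visible in a large machine.

\end{document}
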